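# The Exact Approximation Ratio of Variance-Fair Federated Learning with Strongly Convex Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair federated learning methods adjust aggregation weights and are judged by the variance of the client losses. We determine how closely the variance of the best weights can be approached. Suppose the losses of $m$ clients are smooth, $\mu$-strongly convex, and $\delta$-similar in the average second-order sense. The benchmark is the smallest variance produced by nonnegative weights whose chi-square divergence from uniform is at most $\chi^2$. The threshold for approximating it is

$$\rho=1+\frac{\delta^2\chi^2}{4\mu^2}.$$

An algorithm with signed weights reaches any ratio above $\rho$, up to an additive error $\xi$ in standard deviation, in $O(\log^2(1/\xi))$ rounds. It meets the same budget on average loss as the benchmark. For each ratio below $\rho$, there is a smoothness constant at which every randomized protocol needs $e^{\Omega(m)}$ messages. If a protocol must return nonnegative weights, then for any $\delta,\chi>0$ every finite ratio needs $e^{\Omega(m)}$ messages.

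## 1 Introduction

A model trained by federated learning (FL) [2] can serve some clients much better than others. The usual measure of this disparity is the variance of the client losses [3], and the usual remedy is to give more weight to clients with high loss [3–5]. FedEBA+, by Wang et al. [1], derives exponential weights from a maximum entropy principle and places them in a bi-level scheme. Its aim is a low variance together with a low average loss.

The fairness analysis in [1] compares the variance with that of FedAvg in two special settings. Such a comparison leaves open whether other weights would be far fairer. Finding the fairest weights is a nonconvex bi-level problem, even for strongly convex losses, and general methods for problems of this kind guarantee only stationarity [6]. We ask what can be guaranteed globally.

**The contributions are as follows.** All results concern smooth, strongly convex losses.

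- **An algorithm.** FedSBA uses signed, bounded aggregation weights. It approaches $\rho$ times the variance of the best admissible reweighting while respecting the same budget on average loss (Theorem 5.1). A variant with sampled clients and stochastic gradients obtains the same factor in a penalized objective, given bounded losses and a tuned parameter (Theorem 5.2).
- **A matching lower bound.** Every ratio below $\rho$ requires exponential communication, even with unlimited local computation. The smoothness constant of the hard instances depends on the ratio but not on $m$ (Theorem 5.3).
- **A barrier for nonnegative weights.** For any $\delta,\chi>0$, a protocol that returns nonnegative weights, or the model they train, needs exponential communication to reach any finite ratio (Theorem 5.4). This holds even when $\rho$ is arbitrarily close to one.
- **The worst case of entropy weights.** At equilibrium they can multiply the variance of the average-loss minimizer by nearly $(m-1)^2$, and by no more (Proposition 5.5).

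## 2 Related Work

**Fair objectives.** AFL [4], q-FFL [3], TERM [5] and Scaff-PD [7] optimize convex surrogates for fairness. Chi-square robust optimization [8] and monotone mean–variance preferences [9] give convex surrogates for a variance penalty. These methods all use nonnegative weights.

**Negative weights.** Penalizing the variance directly gives weights that are affine in the losses and may be negative. This appears in risk extrapolation [10], VRed [11] and FairVar [12]. NegDRO [13] proves global guarantees with negative weights under causal identification conditions. Our rule interpolates between the affine weights and their projection onto the simplex.

**Choosing among Pareto-optimal models.** The closest formulation is that of Roy, So and Ma [6], who minimize a preference function over the Pareto set of strongly convex objectives and find approximate stationary points. We know of no earlier global approximation ratio for the variance against the best reweighting.

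**Borrowed tools.** The similarity assumption is the one used in [14]. Our update is a proximal step on linearized losses with a moving-ball constraint [15]. Embedding set disjointness through an exponentially large family of sets follows Nisan [16].

## 3 Preliminaries and Metrics

**Notations.** Models lie in a Euclidean space with inner product $x\cdot y$ and norm $\|x\|$. For $a,b\in\mathbb R^m$, put

$$\langle a,b\rangle=\frac1m\sum_i a_ib_i,\qquad |a|=\sqrt{\langle a,a\rangle},\qquad a^\circ=a-\langle\mathbf 1,a\rangle\mathbf 1 .$$

The vector of client losses is $F(x)=(F_1(x),\dots,F_m(x))$.

**Assumption 1.** Each $F_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. We write $\kappa=L/\mu$.

**Assumption 2.** With $f=\langle\mathbf 1,F\rangle$, for all $x,y$,

$$\frac1m\sum_i\|\nabla(F_i-f)(x)-\nabla(F_i-f)(y)\|^2\le\delta^2\|x-y\|^2 .$$

A variance is at most a second moment, which gives a sufficient condition:

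> (S) If each $F_i$ is a common function plus a function with an $H_i$-Lipschitz gradient, then Assumption 2 holds with $\delta^2=\frac1m\sum_iH_i^2$.

Taking the common function $\frac{L+\mu}4\|x\|^2$ shows that Assumption 1 implies Assumption 2 with $\delta=(L-\mu)/2$.

**Metrics.** Global performance is the average loss $f(x)$. Unfairness is the variance $\sigma(x)^2$, where $\sigma(x)=|F(x)^\circ|$.

**Problem formulation.** We scale weights to have mean one, so the simplex is $\Delta=\{q\ge0:\langle\mathbf 1,q\rangle=1\}$. Then $|q-\mathbf 1|^2$ is the chi-square divergence of $q/m$ from the uniform distribution. Weights $q$ train the model

$$x_q=\arg\min_x\langle q,F(x)\rangle .$$

The models $x_q$ are exactly the Pareto-optimal ones. For a budget $M>\min f$, the benchmark is

$$\sigma_*(\chi,M)=\min\{\sigma(x_q):\ q\in\Delta,\ |q-\mathbf 1|\le\chi,\ f(x_q)\le M\}. \tag{1}$$

We write $\sigma_*(\chi)$ when $M=\infty$. A model $x$ *has ratio $R$* if $\sigma(x)^2\le R\,\sigma_*(\chi)^2$.

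**Protocols.** Each client knows its whole loss, and the server initially knows only public parameters. Computation, shared randomness and server messages are free. A client message is either one arbitrary bit or the exact pair $(F_i(x),\nabla F_i(x))$ at a point named by the server. The cost of an adaptive protocol is its worst-case number of client messages.

## 4 FedSBA: Signed, Bounded Aggregation

### 4.1 Fair aggregation: SBA

For $\gamma>0$, enlarge the simplex to

$$U=\{p+\nu:\ p\in\Delta,\ \langle\mathbf 1,\nu\rangle=0,\ |\nu|\le\gamma\}.$$

For $\lambda>0$ and a loss vector $z$, the inner problem is

$$\Phi_\lambda(z)=\max_{\pi\in U}\Big\{\langle\pi,z\rangle-\frac{|\pi-\mathbf 1|^2}{2\lambda}\Big\}. \tag{2}$$

**Proposition 4.1.** *Let $v=\mathbf 1+\lambda z^\circ$, and let $p$ be the projection of $v$ onto $\Delta$. The unique maximizer in (2) is the projection of $v$ onto $U$, namely*

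$$\pi_\lambda(z)=(1-\alpha)p+\alpha v,\qquad \alpha=\min\{1,\gamma/|v-p|\},$$

*with $\alpha=1$ if $v=p$. The function $\Phi_\lambda$ is convex, with gradient $\pi_\lambda$ with respect to $\langle\cdot,\cdot\rangle$.*

The next inequality compares these weights with all nonnegative weights at once.

**Lemma 4.2.** *For all $z,z'\in\mathbb R^m$ and $q\in\Delta$,*

$$\langle\pi_\lambda(z)-q,\ z-z'\rangle\ \ge\ \gamma|z^\circ|-\frac\lambda2|(z')^\circ|^2-\frac{\gamma^2+|q-\mathbf 1|^2}{2\lambda}.$$

Both statements are proved in Appendix A.

### 4.2 The outer update

Let $\ell_x(y)$ be the vector with entries $F_i(x)+\nabla F_i(x)\cdot(y-x)$, and put $\rho_\gamma=1+\chi^2/\gamma^2$.

**Algorithm 1 (FedSBA).** The inputs are $\chi,\gamma,T$, a model $x_0$, and a finite budget $M>f(x_0)$. For $t=0,\dots,T-1$:

1. Collect $F_i(x_t)$ and $\nabla F_i(x_t)$ from all clients.
2. Set $s_t=\min_{j\le t}\sigma(x_j)$. Stop if $s_t=0$. Otherwise set $\lambda_t=\gamma\rho_\gamma/s_t$.
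3. At the server, let $x_{t+1}$ solve the convex problem

$$\min_y\ \Phi_{\lambda_t}(\ell_{x_t}(y))+\frac{L+2\mu}2\|y-x_t\|^2\quad\text{s.t.}\quad\langle\mathbf 1,\ell_{x_t}(y)\rangle+\frac L2\|y-x_t\|^2\le M. \tag{3}$$

Evaluate the last iterate, and return the iterate with the smallest variance.

### 4.3 A practical variant with sampled clients

**Algorithm 2 (Prac-FedSBA).** Fix a compact convex set $X\ni x_0$, a fairness coefficient $\beta>0$, and $\gamma,\lambda,\eta>0$. In each round, draw $n$ clients independently and uniformly. They return their losses at $x_t$ and stochastic gradients $g_1,\dots,g_n$. The server computes $\pi\in\mathbb R^n$ from these losses by Proposition 4.1 and sets

$$x_{t+1}=\operatorname{Proj}_X\Big(x_t-\frac\eta n\sum_{j=1}^n\Big(1+\frac\beta\gamma\pi_j\Big)g_j\Big).$$

The output is drawn uniformly from $x_0,\dots,x_{T-1}$.

## 5 Analysis of Convergence and Fairness

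### 5.1 Convergence analysis

**Theorem 5.1.** *Let Assumptions 1 and 2 hold. Fix $\varepsilon\in(0,1)$ and $\xi>0$, and choose $\gamma>0$ with $\gamma\delta\le2(1-\varepsilon)\mu$. Let $D$ be the diameter of $\{f\le M\}$, and let $G^2$ be the maximum of $\frac1m\sum_i\|\nabla F_i-\nabla f\|^2$ on that set. If*

$$T\ge\frac{4\kappa}\varepsilon\log_2^2\Big(2+\frac{2GD}\xi\Big),$$

*then the output $\hat x$ of Algorithm 1 satisfies*

$$f(\hat x)\le M,\qquad \sigma(\hat x)\le\sqrt{1+\chi^2/\gamma^2}\ \sigma_*(\chi,M)+\xi .$$

**Remark.** For $\delta>0$, the largest allowed $\gamma$ gives the variance ratio $1+\delta^2\chi^2/(4(1-\varepsilon)^2\mu^2)$, which tends to $\rho$. For $\delta=0$, as in least squares with a common design covariance, $\gamma$ is unrestricted and the ratio tends to one. The number of clients and the dimension enter the round bound only through $GD$.

**Remark.** The assumptions make $\langle\pi,F\rangle$ convex for all $\pi\in U$ when $\gamma\le\mu/\delta$. The proof allows nearly twice this radius, because it also uses the strong convexity of the benchmark's objective. This factor of two is what makes the ratio sharp.

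**Theorem 5.2.** *Let Assumptions 1 and 2 hold, with $\gamma\delta\le2\mu$. Suppose $X$ has diameter $D_X$. On $X$, suppose the losses lie in $[0,B]$ and the stochastic gradients are unbiased with second moments at most $G_X^2$. Put $W=1+\frac\beta\gamma(1+\frac{\lambda B}2)$ and $\eta=D_X/(G_XW\sqrt T)$. For every $q\in\Delta$ with $|q-\mathbf 1|\le\chi$ and $x_q\in X$, Algorithm 2 satisfies*

$$\mathbb E[f(\hat x)+\beta\sigma(\hat x)]\le f(x_q)+\beta\Big[\frac{\lambda\sigma(x_q)^2}{2\gamma}+\frac{\gamma^2+\chi^2}{2\gamma\lambda}\Big]+\frac{\beta B}{\sqrt n}\Big(\frac32+\frac\chi\gamma\Big)+\frac{D_XG_XW}{\sqrt T}.$$

When $\delta$ and $\sigma(x_q)$ are positive, the choices $\gamma=2\mu/\delta$ and $\lambda=\sqrt{\gamma^2+\chi^2}/\sigma(x_q)$ make the bracket equal to $\sqrt\rho\,\sigma(x_q)$. The bound does not involve $m$. Appendix B proves both theorems.

### 5.2 Limits of fairness

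The first lower bound applies even to protocols that ignore the average loss.

**Theorem 5.3.** *Fix $\mu,\delta,\chi>0$ and $R<1+\delta^2\chi^2/(4\mu^2)$. There are constants $L,c>0$ with the following property for infinitely many $m$. Suppose a protocol returns a model of ratio $R$ with probability at least $2/3$ on every instance of dimension below $m$ satisfying Assumptions 1 and 2. Then its cost is at least $e^{cm}$.*

*If instead $L>\mu$ is prescribed and only Assumption 1 is imposed, the same conclusion holds for every*

$$R<1+\frac{(\kappa-1)^2\chi^2}{16}\cdot\frac{\chi^2}{1+\chi^2}.$$

On the instances used for the first statement, FedSBA reaches any fixed ratio above $\rho$ in $O(\log^2m)$ rounds. Under Assumption 1 alone, Theorem 5.1 approaches $1+(\kappa-1)^2\chi^2/16$, so the second statement is asymptotically sharp for large $\chi$. Since $\rho$ grows with $\chi$, some restriction on the benchmark weights is necessary for a constant ratio when $\delta>0$.

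FedSBA may return a model outside the Pareto set. That freedom is essential.

**Theorem 5.4.** *Fix $L>\mu>0$ and $\delta,\chi>0$. There is $c>0$ such that the following holds for infinitely many $m$ and every finite $R$, which may depend on $m$. Suppose a protocol returns weights $p\in\Delta$ or their model $x_p$. Suppose $x_p$ has ratio $R$ with probability at least $2/3$ on every instance of dimension below $m$ satisfying Assumptions 1 and 2. Then its cost is at least $e^{cm}$.*

This covers weights computed from losses, gradients or hypergradients, together with any hyperparameter search. Appendix C proves both lower bounds.

Finally, let $x_{\rm avg}$ minimize $f$, and let $x^\tau$ minimize $\sum_ie^{F_i/\tau}$. Equivalently, $x^\tau=x_p$ with $p_i\propto e^{F_i(x^\tau)/\tau}$. This is the equilibrium of entropy-based aggregation when losses are evaluated at the global model.

**Proposition 5.5.** *Under Assumption 1, $\sigma(x^\tau)^2\le(m-1)^2\sigma(x_{\rm avg})^2$. For every $m\ge3$ and $\tau>0$, the constant is best possible, even for one-dimensional quadratics with $\delta=0$.*

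The proof is in Appendix D.

## 6 Conclusions, Limitations and Future Works

For smooth, strongly convex, $\delta$-similar clients, the ratio $1+\delta^2\chi^2/(4\mu^2)$ separates efficient from exponential communication. Protocols that return nonnegative weights have no finite efficient ratio once $\delta,\chi>0$.

The results are theoretical. They do not cover nonconvex client losses or the gap between training and test losses. Variance can also be reduced by harming well-served clients, a known drawback of parity metrics [20], and our hard instances exploit this. The budget $M$ limits such harm on average, but Theorem 5.4 shows that an efficient finite ratio is incompatible with Pareto optimality.

Two questions remain open: the exact ratio when only $\kappa$ is fixed, and whether the factor $\kappa$ in the round bound can be lowered to $\sqrt\kappa$.

## Appendix A. Analysis of the Aggregation Rule

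**Proof of Proposition 4.1.** Every $\pi\in U$ has mean one. Completing the square turns (2) into the minimization of $|\pi-v|$ over $U$. The stated point lies in $U$ at distance $\max\{|v-p|-\gamma,0\}$ from $v$, and by the triangle inequality no point of $U$ is closer. Finally, $\Phi_\lambda$ is a maximum of affine functions over a compact set with a unique maximizer. It is therefore convex and differentiable, with that maximizer as its gradient. ∎

**Proof of Lemma 4.2.** Put $\pi=\pi_\lambda(z)$ and $w=v-\pi$, so that $\lambda z^\circ=(\pi-\mathbf 1)+w$. The vector $w$ has mean zero, and $\langle w,\pi-u\rangle\ge0$ for all $u\in U$. Taking $u=q+\gamma w/|w|$ when $w\ne0$ gives $\langle w,\pi-q\rangle\ge\gamma|w|$.

Since $\pi-q$ has mean zero,

$$\lambda\langle\pi-q,z\rangle\ge\tfrac12\big(|\pi-q|^2+|\pi-\mathbf 1|^2-|q-\mathbf 1|^2\big)+\gamma|w|,$$

$$\lambda\langle\pi-q,z'\rangle\le\tfrac12|\pi-q|^2+\tfrac12\lambda^2|(z')^\circ|^2 .$$

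Moreover,

$$\tfrac12|\pi-\mathbf 1|^2+\gamma|w|\ge\gamma(|\pi-\mathbf 1|+|w|)-\tfrac12\gamma^2\ge\gamma\lambda|z^\circ|-\tfrac12\gamma^2 .$$

Subtract the second inequality from the first, apply the third, and divide by $\lambda$. ∎

## Appendix B. Convergence Analysis

**Lemma B.1.** *Let $Q=F(y)-\ell_x(y)$ and $r=\|y-x\|$. For all $i$ and all $\pi\in U$,*

$$\frac\mu2r^2\le Q_i\le\frac L2r^2,\qquad |Q^\circ|\le\frac\delta2r^2,\qquad \langle\pi,Q\rangle\ge\frac{\mu-\gamma\delta}2r^2 .$$

*Proof.* The first claim follows from Assumption 1. With $u=y-x$,

$$Q_i^\circ=\int_0^1\big[\nabla(F_i-f)(x+tu)-\nabla(F_i-f)(x)\big]\cdot u\,dt .$$

Minkowski's inequality and Assumption 2 give $|Q^\circ|\le\int_0^1\delta tr^2\,dt$. For $\pi=p+\nu\in U$, we have $\langle\pi,Q\rangle\ge\min_iQ_i-\gamma|Q^\circ|$. ∎

### B.1 Proof of Theorem 5.1

By smoothness, every feasible point of (3) has $f\le M$. Also, $x_t$ is feasible whenever $f(x_t)\le M$. Hence all iterates satisfy the budget. Problem (3) has a strictly feasible point, because either $f(x_t)<M$, or $f(x_t)=M>\min f$ and $\nabla f(x_t)\ne0$.

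Let $q$ attain (1). Write $x^*=x_q$, $z^*=F(x^*)$ and $\bar s=\sqrt{\rho_\gamma}\,\sigma(x^*)$.

**One round.** Put $y=x_{t+1}$, $\ell=\ell_{x_t}$ and $\pi=\pi_{\lambda_t}(\ell(y))$. Define

$$r=\|x_t-x^*\|,\qquad r_+=\|y-x^*\|,\qquad e=\|y-x_t\|,\qquad h_t=\frac12\Big(s_t+\frac{\bar s^2}{s_t}\Big).$$

The optimality conditions for (3) give a multiplier $\omega\ge0$ with

$$\frac1m\sum_i(\pi_i+\omega)\nabla F_i(x_t)=(L+2\mu+\omega L)(x_t-y).$$

Taking the inner product with $x^*-y$ yields

$$\langle\pi+\omega\mathbf 1,\ \ell(x^*)-\ell(y)\rangle=\tfrac12(L+2\mu+\omega L)(e^2+r_+^2-r^2). \tag{4}$$

The left side is the sum of the following four terms:

$$\begin{aligned}
\langle\pi,\ell(x^*)-z^*\rangle&\le\tfrac12(\gamma\delta-\mu)r^2,\\
\omega\langle\mathbf 1,\ell(x^*)-\ell(y)\rangle&\le\tfrac12\omega(Le^2-\mu r^2),\\
\langle q,z^*-\ell(y)\rangle&\le\tfrac12(Le^2-\mu r_+^2),\\
\langle\pi-q,z^*-\ell(y)\rangle&\le-\gamma(\sigma(y)-h_t)+\mu e^2 .
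\end{aligned}$$

The first bound is Lemma B.1. The second uses $\langle\mathbf 1,\ell(x^*)\rangle\le M-\mu r^2/2$ and complementary slackness. The third holds because $x^*$ minimizes $\langle q,F\rangle$, so

$$\langle q,z^*\rangle+\tfrac\mu2r_+^2\le\langle q,F(y)\rangle\le\langle q,\ell(y)\rangle+\tfrac L2e^2 .$$

For the fourth, Lemma 4.2 with $\lambda_t=\gamma\rho_\gamma/s_t$ gives the upper bound $-\gamma(|\ell(y)^\circ|-h_t)$. Then use $|\ell(y)^\circ|\ge\sigma(y)-\delta e^2/2$ and $\gamma\delta\le2\mu$.

Insert these bounds into (4). The terms in $e^2$ cancel, leaving

$$(L+3\mu+\omega L)\,r_+^2\le\big(L+\mu+\gamma\delta+\omega(L-\mu)\big)r^2-2\gamma(\sigma(y)-h_t).$$

Consequently,

$$\sigma(x_{t+1})\ge h_t\quad\Longrightarrow\quad r_+^2\le\max\Big\{1-\frac{2\varepsilon\mu}{L+3\mu},\,1-\frac\mu L\Big\}r^2\le\Big(1-\frac\varepsilon{2\kappa}\Big)r^2. \tag{5}$$

**Counting rounds.** An early stop gives zero variance, so assume there is none. Put $s_T=\sigma(\hat x)$, and suppose for a contradiction that $s_T>\bar s+\xi$. Let $\Lambda=\log_2(2+2GD/\xi)\ge1$. Call round $t$ *successful* if

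$$\sigma(x_{t+1})-\bar s\le\tfrac12(s_t-\bar s).$$

The function $\sigma$ is $G$-Lipschitz on the convex set $\{f\le M\}$, so $s_0-\bar s\le GD$. If there are $j$ successful rounds, then $\xi<2^{-j}GD$, and hence $j+1<\Lambda$.

We have $h_t-\bar s=(s_t-\bar s)^2/(2s_t)\le(s_t-\bar s)/2$. An unsuccessful round therefore triggers (5), and it ends with $\sigma(x_{t+1})>\sigma(x^*)+\xi/2$. After $k\ge1$ consecutive unsuccessful rounds,

$$\xi/2<GD\exp\big(-k\varepsilon/(4\kappa)\big),$$

so $k<3\kappa\Lambda/\varepsilon$. There are at most $j+1$ such runs. Thus $T<\Lambda(1+3\kappa\Lambda/\varepsilon)\le4\kappa\Lambda^2/\varepsilon$, a contradiction. ∎

### B.2 Proof of Theorem 5.2

Condition on $x=x_t$. Put $z=F(x)$, $z^*=F(x_q)$, $Q=z^*-\ell_x(x_q)$ and $r=\|x-x_q\|$. A subscript $S$ denotes restriction to the sampled clients $i_1,\dots,i_n$, with averages taken over the sample. Every fixed vector $a$ satisfies $\mathbb E|(a_S)^\circ|^2\le|a^\circ|^2$.

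By the definition of $Q$,

$$J:=\frac1n\sum_j\pi_j\nabla F_{i_j}(x)\cdot(x-x_q)=\langle\pi,z_S-z_S^*\rangle+\langle\pi,Q_S\rangle .$$

Lemma B.1 and the optimality of $x_q$ give

$$\mathbb E\langle\pi,Q_S\rangle\ge\tfrac\mu2r^2-\gamma\,\mathbb E|(Q_S)^\circ|\ge-\tfrac\mu2r^2\ge-\langle q,z-z^*\rangle .$$

Therefore $\mathbb EJ\ge\mathbb E\langle\pi-q_S,z_S-z_S^*\rangle$.

Let $\hat q$ be the projection of $q_S$ onto the sample's simplex. Nonexpansiveness gives $\mathbb E|\hat q-\mathbf 1|^2\le\chi^2$. The projection subtracts a constant and clips at zero, so all entries of $\hat q-q_S$ have the same sign. Their mean absolute value is thus the absolute value of $\langle\mathbf 1,q_S\rangle-1$, whose expectation is at most $\chi/\sqrt n$. Replacing $q_S$ by $\hat q$ and applying Lemma 4.2 in $\mathbb R^n$ gives

$$\mathbb EJ\ge\gamma\,\mathbb E|(z_S)^\circ|-\frac\lambda2\sigma(x_q)^2-\frac{\gamma^2+\chi^2}{2\lambda}-\frac{B\chi}{\sqrt n}. \tag{6}$$

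Let $A=|(z^\circ)_S|$. Then $A^2$ has mean $\sigma(x)^2$ and variance at most $B^2\sigma(x)^2/n$. If $\sigma(x)>0$, the inequality $|A-\sigma(x)|\le|A^2-\sigma(x)^2|/\sigma(x)$ gives $\mathbb EA\ge\sigma(x)-B/\sqrt n$. This is trivial when $\sigma(x)=0$. The sample mean of $z^\circ$ has expected absolute value at most $B/(2\sqrt n)$. Hence

$$\mathbb E|(z_S)^\circ|\ge\sigma(x)-\frac{3B}{2\sqrt n}. \tag{7}$$

Let $\bar g_t$ be the update direction. Unbiasedness and convexity give

$$\mathbb E[\bar g_t\cdot(x-x_q)]\ge f(x)-f(x_q)+\frac\beta\gamma\,\mathbb EJ. \tag{8}$$

Since $|\pi-\mathbf 1|\le\lambda|(z_S)^\circ|\le\lambda B/2$, Cauchy–Schwarz gives $\mathbb E\|\bar g_t\|^2\le W^2G_X^2$. Telescoping

$$\|x_{t+1}-x_q\|^2\le\|x_t-x_q\|^2-2\eta\,\bar g_t\cdot(x_t-x_q)+\eta^2\|\bar g_t\|^2$$

shows that $\frac1T\sum_t\mathbb E[\bar g_t\cdot(x_t-x_q)]\le D_XG_XW/\sqrt T$. Combining this with (6)–(8) proves the theorem. ∎

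## Appendix C. Communication Lower Bounds

We use the following published result.

**Disjointness theorem [17].** *Fix $k\ge2$. Suppose $k$ players hold sets $S_1,\dots,S_k\subseteq[N]$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise disjoint. Deciding which case holds, with error at most $1/3$, requires $\Omega(N/k^2)$ bits on a shared blackboard.*

Shared randomness saves at most $O(\log N)$ bits beyond a constant factor [18], so it may be allowed.

Fix a rational $\alpha\in(0,1)$, put $\chi_0^2=1/\alpha-1$, and take $n$ with $\alpha n$ an integer. Let

$$\mathcal X=\Big\{x\in\mathbb R^n:\sum_ix_i=0\Big\},\qquad x\cdot y=\frac1n\sum_ix_iy_i .$$

For $A\subseteq[n]$ of size $\alpha n$, the vector $c_A=(\mathbf 1_A/\alpha-\mathbf 1)/\chi_0$ is a unit vector in $\mathcal X$, and

$$\frac1{\alpha n}\sum_{i\in A}x_i=\chi_0\,c_A\cdot x. \tag{9}$$

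**Lemma C.1.** *For fixed $\alpha$ and $\theta\in(0,1)$, there are $N=e^{\Omega(n)}$ such sets $A_1,\dots,A_N$ whose vectors satisfy $c_a\cdot c_{a'}\le\theta$ for $a\ne a'$.*

*Proof.* We have $c_A\cdot c_B=(\#(A\cap B)/(\alpha^2n)-1)/\chi_0^2$. For independent uniform sets, Hoeffding's inequality for sampling without replacement [19] bounds the probability that this exceeds $\theta$ by $\exp(-2\alpha^3\theta^2\chi_0^4n)$. Take $N=\lfloor\exp(\alpha^3\theta^2\chi_0^4n)\rfloor$ and apply a union bound. ∎

### C.1 Proof of Theorem 5.3

Take $H>0$ and rationals $\eta,\alpha\in(0,1)$ with $\alpha(1-\eta)\ge1/(1+\chi^2)$. Put $\delta_0=H\sqrt\eta$. We prove hardness of every ratio

$$R<1+\frac{\delta_0^2\chi_0^2}{4\mu^2} \tag{10}$$

on instances with smoothness $\mu+H$ and similarity $\delta_0$.

This implies both statements. For the first, take $H=\delta/\sqrt\eta$, with $\eta$ small and $\chi_0$ close to $\chi$. For the second, take $H=L-\mu$, with $\eta$ close to $\chi^2/(2(1+\chi^2))$ and $\chi_0^2$ close to $\chi^2/2$.

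**Constants.** Put $b=\mu/\chi_0$. By (10), we can choose $t\in(0,1)$ so that $h=\delta_0(1-t)^2/2$ satisfies $R<1+h^2/b^2$. Set

$$E=h+\frac{b^2}h,\qquad C=\frac Eb,\qquad k=\max\Big\{2,\Big\lceil\frac{2E\delta_0}{b^2}\Big\rceil\Big\},\qquad \theta=\frac{t^2}{kC^2}.$$

Take $m$ large, with $n=(1-\eta)m$, $\alpha n$ and $\eta m/k$ all integers. Use the vectors of Lemma C.1.

**The instance.** Given $S_1,\dots,S_k$, define

$$K_j=\{x\in\mathcal X:c_a\cdot x\le t\ \text{ for all }a\in S_j\},\qquad d_j(x)=\operatorname{dist}(x,K_j).$$

There are $n$ public clients and $k$ groups of $\eta m/k$ clients, with losses

$$F_i(x)=\frac\mu2\|x\|^2+\begin{cases}-bx_i,&i\le n,\\ \frac H2d_j(x)^2-E/\sqrt\eta,&i\text{ in group }j.\end{cases}$$

Half the squared distance to a closed convex set is convex with a 1-Lipschitz gradient. So Assumption 1 holds with $L=\mu+H$, and (S) gives similarity $\delta_0$.

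Write $e_j=E-\frac{\delta_0}2d_j(x)^2$. Since the coordinates of $x$ sum to zero,

$$\sigma(x)^2=(1-\eta)b^2\|x\|^2+\frac1k\sum_je_j^2-\eta\Big(\frac1k\sum_je_j\Big)^2\ge(1-\eta)\Big(b^2\|x\|^2+\frac1k\sum_je_j^2\Big). \tag{11}$$

Equality holds when all $e_j$ agree.

**The intersecting case.** Let $a$ be the common element, and let $q$ be uniform on the public clients in $A_a$. Then

$$|q-\mathbf 1|^2=\frac1{\alpha(1-\eta)}-1\le\chi^2 .$$

By (9), $\langle q,F(x)\rangle=\frac\mu2\|x\|^2-\mu c_a\cdot x$, so $x_q=c_a$. This point violates constraint $a$ of $K_j$ by $1-t$, while $tc_a\in K_j$. Thus $d_j(c_a)=1-t$ for every $j$, and

$$\sigma_*(\chi)^2\le(1-\eta)\big(b^2+(E-h)^2\big)=\frac{(1-\eta)E^2}{1+h^2/b^2}. \tag{12}$$

**The disjoint case.** We claim that every model satisfies

$$\sigma(x)^2\ge(1-\eta)E^2. \tag{13}$$

For $\|x\|\ge C$ this follows from (11). Suppose $\|x\|<C$, and put $v_j=x-\operatorname{Proj}_{K_j}x$. The optimality conditions for projection give

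$$v_j=\sum_{a\in S_j}\beta_ac_a,$$

where the coefficients are nonnegative and supported on active constraints. Hence

$$v_j\cdot x=d_j^2+t\sum_{a\in S_j}\beta_a,\qquad\text{so}\qquad\sum_{a\in S_j}\beta_a\le\frac{Cd_j}t .$$

For $j\ne l$, disjointness now gives $v_j\cdot v_l\le\theta C^2d_jd_l/t^2=d_jd_l/k$. Therefore $\|\sum_jv_j\|^2\le2\sum_jd_j^2$, and

$$\sum_jd_j^2\le x\cdot\sum_jv_j\le\|x\|\Big(2\sum_jd_j^2\Big)^{1/2}.$$

It follows that $\sum_jd_j^2\le2\|x\|^2$. Since $e_j^2\ge E^2-E\delta_0d_j^2$,

$$\frac1k\sum_je_j^2\ge E^2-\frac{2E\delta_0}k\|x\|^2\ge E^2-b^2\|x\|^2 .$$

Together with (11), this proves (13).

**The reduction.** Player $j$ simulates group $j$, and all players simulate the server and the public clients. Bit messages are copied to the blackboard.

An exact reply from group $j$ at a point $x$ is determined by $\operatorname{Proj}_{K_j}x$. By Carathéodory's theorem for cones, $v_j$ is a nonnegative combination of at most $n$ active normals. Projection onto those constraints alone gives the same point. Player $j$ writes their indices, which takes $O(m^2)$ bits because $N\le2^n$.

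After the protocol returns $\hat x$, one more reply per group determines $\sigma(\hat x)$. In the intersecting case, (12) gives $\sigma(\hat x)^2<(1-\eta)E^2$ with probability at least $2/3$. In the disjoint case, (13) rules this out. A protocol of cost $Z$ therefore decides disjointness with $O(m^2(Z+k))$ bits. Since $k$ is constant and $N=e^{\Omega(m)}$, we get $Z\ge e^{cm}$. ∎

**FedSBA on these instances.** The gradient of $\langle q,F\rangle$ at $0$ has norm at most $b|q-\mathbf 1|$. So $0$ minimizes $f$, and every admissible $x_q$ has norm at most $b\chi/\mu$. The budget $M=f(0)+Lb^2\chi^2/(2\mu^2)$ admits all of them, with $D=O(1)$ and $G=O(\sqrt m)$. Also $d_j(x)\le\|x\|$, so (11) bounds $\sigma_*(\chi)$ below by a positive constant. Theorem 5.1 with constant $\varepsilon$ and $\xi$ gives the $O(\log^2m)$ rounds stated in Section 5.2.

### C.2 Proof of Theorem 5.4

Choose a rational $\alpha\in(0,1)$ with $\chi_0\le\chi$. Apply Lemma C.1 with $\theta=1/2$, so distinct vectors $c_a$ are at distance at least $1$. Put

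$$H=\min\Big\{\delta,\frac{L-\mu}2\Big\},\quad\mu'=\mu+H,\quad s=\frac17,\quad P=\frac1{2+\alpha},\quad b=\frac{\mu'}{\alpha P\chi_0},\quad\bar y=\frac{PHs}{\mu'}.$$

**The instance.** Models are triples $w=(x,y_1,y_2)\in\mathcal X\times\mathbb R^2$. Let $u_j$ be the unit vector of coordinate $y_j$, and put $w_a=(c_a,\bar y,\bar y)$.

Let $\psi$ be the radial function that vanishes at radii $r\ge2s$ and has radial derivative $\min\{r,2s-r\}$ for $r\le2s$. Then $|\psi|\le s^2$, $\|\nabla\psi\|\le s$, and $\nabla\psi$ is 1-Lipschitz. Given two sets $S_1,S_2$, define

$$\Psi_j(w)=\sum_{a\in S_j}\psi(w-w_a-su_j).$$

The summands have disjoint supports, so $\Psi_j$ satisfies the same three bounds.

There are $m=3n+2$ clients. Each loss is $\frac{\mu'}2\|w\|^2$ plus one of the following terms:

- $-bx_i$, for public client $i\le n$;
- $H\Psi_j(w)$, for each of the $n$ clients in group $j\in\{1,2\}$;
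- $\Gamma(y_j-\bar y)$, for one further public client for each $j\in\{1,2\}$.

Here $\Gamma>0$ is chosen so that $\Gamma^2\bar y^2/(2m)>R(b^2+H^2)$. Assumption 1 holds by the choice of $H$, and Assumption 2 follows from (S).

**A common element gives fair weights.** Suppose $a\in S_1\cap S_2$. Let $q$ be uniform on $A_a$ together with both groups. For large $n$,

$$|q-\mathbf 1|^2=\frac{(1-\alpha)n+2}{(2+\alpha)n}\le\chi_0^2\le\chi^2 .$$

Each group has total probability $P$, and $\nabla\Psi_j(w_a)=-su_j$. By (9), the gradient of $\langle q,F\rangle$ at $w_a$ has $x$-component $(\mu'-\alpha Pb\chi_0)c_a=0$ and $y_j$-components $\mu'\bar y-PHs=0$. So $q$ trains $w_a$, and

$$\sigma_*(\chi)^2\le\sigma(w_a)^2\le b^2+H^2 .$$

**Fair weights reveal a common element.** Suppose $p\in\Delta$ trains $w=(x,y_1,y_2)$ with $\sigma(w)^2\le R(b^2+H^2)$. We claim that $\nabla\Psi_1(w)$ and $\nabla\Psi_2(w)$ cannot both vanish.

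If they did, stationarity in $y_1$ and nonnegativity of $p$ would give $y_1\le0$. The term $\Gamma(y_1-\bar y)$ would be at most $-\Gamma\bar y$, while some term $-bx_i$ is nonnegative. Two losses differing by $\Gamma\bar y$ force a variance of at least $\Gamma^2\bar y^2/(2m)$, a contradiction. The same comparison shows that $y_1,y_2>0$.

Hence $\|x-c_a\|\le2s$ for a unique $a$, and $a\in S_1\cup S_2$. To force $a$ into both sets, we enlarge $\Gamma$ so that

$$\frac{\Gamma^2\zeta^2}{2m}>R(b^2+H^2),\qquad\text{where }\zeta=\bar y/2 .$$

The benchmark bound above does not depend on $\Gamma$. The comparison of losses now gives $y_j>\bar y/2$ for both $j$.

Suppose $a\notin S_1$. Then $\nabla\Psi_1(w)=0$. The gradient of $\Psi_2$ at $w$ equals $\phi\,(w-w_a-su_2)$ for some $\phi\in[0,1]$, so its $y_1$-component is $\phi\,(y_1-\bar y)\ge-\bar y/2$. The remaining client whose extra term depends on $y_1$ has slope $\Gamma>0$ and nonnegative weight. Therefore

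$$\frac{\partial}{\partial y_1}\langle p,F(w)\rangle\ge\mu'y_1-\frac{H\bar y}2>0,$$

contradicting stationarity. Thus $a\in S_1$, and by symmetry $a\in S_2$.

**The reduction.** The index $a$ can be read from the model $w$. It can also be read from $p$ alone. Let $v(p)\in\mathcal X$ represent the public linear functional $x\mapsto\frac bm\sum_{i\le n}p_ix_i$. Stationarity in $x$ gives

$$\|x-v(p)/\mu'\|\le Hs/\mu'\le s .$$

So $c_a$ is the unique codeword within distance $3s<1/2$ of $v(p)/\mu'$.

Two players simulate the protocol as in Appendix C.1. An exact reply from a group costs one bit, which states whether the only codeword within distance $2s$ of the query's $x$-component, if there is one, is indexed by that player's set. The players decode a candidate $a$ from the output and check $a\in S_1\cap S_2$ with two more bits.

They never accept disjoint sets, and they accept intersecting sets with probability at least $2/3$. The cost is therefore $\Omega(N)=e^{\Omega(m)}$, with constants independent of $R$. ∎

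## Appendix D. Variance of Entropy-Based Aggregation

**Upper bound in Proposition 5.5.** Let $p$ be the entropy weights at $x^\tau$. Put $P=p-\mathbf 1$, $z=F(x^\tau)^\circ$ and $z_0=F(x_{\rm avg})^\circ$. We may assume $z\ne0$, so that $P\ne0$. Optimality of the two models gives

$$\langle p,F(x^\tau)-F(x_{\rm avg})\rangle\le0\le\langle\mathbf 1,F(x^\tau)-F(x_{\rm avg})\rangle .$$

Hence $\langle P,z\rangle\le\langle P,z_0\rangle\le|P|\,|z_0|$.

Order the clients by decreasing loss at $x^\tau$. For $1\le j<m$, let $e_j$ be the centered indicator of the first $j$ clients, scaled to unit norm. Both $P$ and $z$ are nonnegative combinations of these vectors. For $j\le l$,

$$\langle e_j,e_l\rangle=\sqrt{\frac{j(m-l)}{l(m-j)}}\ge\frac1{m-1}.$$

Expanding and using the triangle inequality gives $\langle P,z\rangle\ge|P||z|/(m-1)$. Thus $|z|\le(m-1)|z_0|$.

**Sharpness.** For $t>0$, let $z=\tau\,(t^2+t,\,t^2,\dots,t^2,\,0)^\circ$. Take $p\in\Delta$ with $p_i\propto e^{z_i/\tau}$, and put $P=p-\mathbf 1$. For $x\in\mathbb R$, define

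$$z_0=\frac{\langle P,z\rangle+\mu}{|P|^2}\,P,\qquad F(x)=\frac\mu2x^2\,\mathbf 1+z_0+x(z-z_0).$$

The slope vector $z-z_0$ has mean zero, so $x_{\rm avg}=0$. Also $\langle p,z-z_0\rangle=-\mu$, so $x_p=1$. Since $F(1)^\circ=z$, we have $x^\tau=1$.

As $t\to\infty$, we have $P/|P|\to e_1$, $z/|z|\to e_{m-1}$ and $|P||z|\to\infty$. Therefore

$$\frac{\sigma(x_{\rm avg})}{\sigma(x^\tau)}=\frac{\langle P,z\rangle+\mu}{|P||z|}\longrightarrow\frac1{m-1}.\qquad∎$$
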